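\documentclass{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\Ord}{\mathcal O}
\newcommand{\ii}[2]{\llbracket #1,#2\rrbracket}
\newcommand{\esp}[1]{\mathbf E\left[#1\right]}
\newcommand{\ps}{\prec_{\sharp}}

\begin{document}

\title{Sharp constants in the pathwise comparison of parallel queues}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Two systems of $S$ and $S'<S$ parallel queues receive the same customers and apply the JSW (`Join the Shortest Workload') policy; equivalently, both are FCFS multiple server queues. It is known that if the large system starts empty, no customer waits longer in it than in the small one. We prove that every waiting time is then divided by at least
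\[
1+\frac{(q-1)(S-S')}{qS'-1},\qquad q=\lfloor S/S'\rfloor,
\]
and that this constant is the best possible for all $S$ and $S'$. It exceeds $1$ exactly when $S\ge 2S'$. More generally, we find the best constant comparing the $i$-th smallest workload of the large system with the $j$-th smallest workload of the small one, whenever $0\le i-j\le S-S'$. From arbitrary initial states the same inequalities hold up to a vanishing error, provided that the arrival times tend to infinity. As a consequence they hold between any two finite stationary regimes, minimal or not. We also show that semi-cyclic policies with a positive turn-over guarantee no factor larger than $1$.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

Take $S$ identical servers, each with its own line, and direct every arriving customer to a server having the least unfinished work. This is the `Join the Shortest Workload' (JSW) policy. It produces the same waiting times as a single line served by $S$ servers in First Come, First Served (FCFS) order. The sorted vector of workloads, called the \emph{workload profile}, follows the recursion of Kiefer and Wolfowitz \cite{KW55}. For a stable stationary ergodic input this recursion has a minimal stationary solution \cite{Loynes62,Neu83}, and it may have others \cite{Brandt85}.

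How much does a customer gain when the number of servers is raised from $S'$ to $S$? Moyal \cite{Moy17} proved that there is never a loss. If the $S'$ largest workloads and the total workload of the large system are initially below their counterparts in the small system, then they remain so along every path. The same relation holds between the minimal stationary profiles. The coordinate-wise part of this result is also proved by Connor \cite[Proposition 3]{Con16}, who uses it for perfect simulation. For $S'\ge2$, these orderings do not give any factor by which the waiting times decrease.

The quantitative results that we know of are of other kinds. For i.i.d.\ service times, Weber \cite{Web80} showed that the \emph{mean} waiting time is convex in the number of servers. In deterministic scheduling, Graham \cite{Gra69} bounded the ratio of the makespans of two list schedules on different numbers of machines. Azar, Epstein and van Stee \cite{AES00} compared the greedy makespan with the optimal one on fewer machines, and Rustogi and Strusevich \cite{RS13} gave tight bounds on the effect of extra machines on the makespan and the total flow time. These works do not compare the two waiting times of a given customer.

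In this paper we determine the gain that is guaranteed to every customer on every path. Suppose that the large system starts empty, and let $w_n^S$ and $w_n^{S'}$ be the waiting times of customer $n$. We prove that
\begin{equation}
\label{eq:intro}
\left(1+\frac{(q-1)(S-S')}{qS'-1}\right)w_n^S\le w_n^{S'},\qquad q=\left\lfloor \frac S{S'}\right\rfloor,
\end{equation}
and that the constant cannot be increased, whatever $S$ and $S'$. In particular, doubling the number of servers removes at least one third of each waiting time, and one third is the best fraction valid for all $S'$. With fewer than twice as many servers, no fraction is guaranteed. Inequality (\ref{eq:intro}) belongs to a family of sharp inequalities between the coordinates of the two profiles, and the coordinate-wise inequalities of \cite{Moy17} lie at the other end of that family.

We also remove the assumption on the initial states. The large system can be behind the small one only for a finite total time. Hence, if the arrival times tend to infinity, our inequalities hold asymptotically from any pair of initial profiles. This extends the comparison at equilibrium to all finite stationary solutions.

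Section \ref{sec:model} describes the model. The transient results are stated in Section \ref{sec:main}, with counter examples showing their limits, and are proved in Section \ref{sec:proof}. Section \ref{sec:steady} treats the steady state. In Section \ref{sec:other} we show that the gain disappears for the semi-cyclic policies of Scheller-Wolf \cite{SW03}.

\section{The model}
\label{sec:model}

\subsection{Preliminary}
We write $\ii pr=\{p,\dots,r\}$, $x\wedge y=\min(x,y)$, $x\vee y=\max(x,y)$ and $x^+=x\vee0$. For $p\ge1$, let $\Ord_p$ be the set of vectors $u\in(\R_+)^p$ with $u(1)\le\dots\le u(p)$. For $u\in\Ord_p$ we set $u(p+1)=\infty$ and $|u|=u(1)+\dots+u(p)$. Between vectors of the same size, ``$\le$'' is understood coordinate-wise.

For $s,t\ge0$ we define two maps from $\Ord_p$ to itself. The map $A_s$ adds $s$ to the smallest coordinate and sorts the result, and the map $D_t$ lets $t$ units of time elapse:
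\begin{align}
(A_su)(i)&=u(i)\vee\bigl((u(1)+s)\wedge u(i+1)\bigr),\label{eq:A}\\
(D_tu)(i)&=[u(i)-t]^+,\qquad i\in\ii1p.\nonumber
\end{align}
Both are jointly continuous in the parameter and the vector. By (\ref{eq:A}), $A_su$ is non-decreasing in $s$ and in $u$. Moreover $|A_su|=|u|+s$ and $D_tD_{t'}=D_{t+t'}$.

\subsection{Systems of parallel queues}
An \emph{input} is a sequence $\{(\sigma_n,\tau_n);\,n\in\N\}$ of pairs of non-negative numbers. Customer $n$ arrives at time $T_n=\tau_0+\dots+\tau_{n-1}$ (so $T_0=0$) and has service time $\sigma_n$. No probabilistic assumption is made before Section \ref{sec:steady}. Each server works at unit speed whenever it has work. It first clears its initial workload, and then serves its customers in their order of arrival.

\subsubsection*{Recursive representation}
In a JSW system of $p$ servers, let $W_n^p\in\Ord_p$ be the workload profile found by customer $n$. The Kiefer--Wolfowitz recursion reads
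\begin{equation}
\label{eq:KW}
W_{n+1}^p=D_{\tau_n}A_{\sigma_n}W_n^p,\qquad n\ge0.
\end{equation}
The waiting time of customer $n$ is $W_n^p(1)$, and the total workload is $|W^p_n|$. Customer $n$ is in service during $[B_n^p,B_n^p+\sigma_n)$, where
\[
B_n^p=T_n+W_n^p(1).
\]
Since $W^p_{n+1}(1)\ge W^p_n(1)-\tau_n$, the sequence $\{B_n^p\}$ is non-decreasing.

\subsubsection*{Simultaneous arrivals}
For a finite list $\mathbf s=(s_1,\dots,s_N)$ of non-negative numbers, put
\[
L^p(\mathbf s)=A_{s_N}\cdots A_{s_1}\mathbf 0\in\Ord_p.
\]
This is the profile left by $N$ customers who enter an empty system at the same instant. In scheduling terms, it is the load vector of the list schedule of $\mathbf s$ on $p$ machines.

\section{Main results}
\label{sec:main}

From now on, $S>S'\ge1$ are fixed and $d=S-S'$. The \emph{large} system has $S$ servers, the \emph{small} one has $S'$ servers, and both receive the same input. For an integer $e\le d$, set
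\begin{equation}
\label{eq:lambda}
q_e=\left\lfloor\frac{S-e}{S'}\right\rfloor\ge1,
\qquad
\lambda_e=1+\frac{(q_e-1)\,d}{q_eS'+e-1}.
\end{equation}
The denominator is positive, because $S-e-S'+1\le q_eS'\le S-e$ gives
\begin{equation}
\label{eq:denominator}
d\le q_eS'+e-1\le S-1.
\end{equation}
A pair of ranks $(i,j)\in\ii1S\times\ii1{S'}$ is called \emph{admissible} if $i-j\le d$ and $q_{i-j}\le q_0$. Every pair with $0\le i-j\le d$ is admissible. If $S'$ divides $S$, then every pair with $i-j\le d$ is admissible.

\begin{definition}
Let $u\in\Ord_S$ and $v\in\Ord_{S'}$.
\begin{itemize}
\item[(i)] As in \cite{Moy17}, $u\prec v$ means that $|u|\le|v|$ and $u(j+d)\le v(j)$ for all $j\in\ii1{S'}$.
\item[(ii)] We write $u\ps v$ if $|u|\le|v|$ and
\[
\lambda_{i-j}\,u(i)\le v(j)\quad\text{for every admissible pair }(i,j).
\]
\end{itemize}
\end{definition}

Since $\lambda_d=1$, the relation $u\ps v$ implies $u\prec v$. The two relations coincide when $S<2S'$. Our first result has the same hypothesis as Theorem 2 of \cite{Moy17}. It involves
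\[
R_n=\left[W_0^S(S)-T_n\right]^+,
\]
the time that the large system still needs, at $T_n$, to finish its initial work.

\begin{theorem}[Ordered initial profiles]
\label{thm:main}
Assume that $W_0^S\prec W_0^{S'}$. Then for every input, every $n\ge0$ and every admissible pair $(i,j)$,
\begin{align}
W_n^S(i)+(\lambda_{i-j}-1)\left[W_n^S(i)-R_n\right]^+&\le W_n^{S'}(j);\label{eq:main1}\\
|W_n^S|&\le|W_n^{S'}|.\label{eq:main2}
\end{align}
In particular $W_n^S\ps W_n^{S'}$ whenever $T_n\ge W_0^S(S)$, and hence for all $n$ if the large system starts empty.
\end{theorem}

\begin{theorem}[Optimality]
\label{thm:sharp}
Let both systems start empty. For every admissible pair $(i,j)$ and every $\lambda>\lambda_{i-j}$, there are an input with positive service and inter-arrival times, and an index $n$, such that
\[
\lambda W_n^S(i)>W_n^{S'}(j).
\]
For a pair of ranks with $i-j>d$, the same is true for every $\lambda>0$.
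\end{theorem}

\begin{theorem}[Arbitrary initial profiles]
\label{thm:arbitrary}
Let $W_0^S\in\Ord_S$ and $W_0^{S'}\in\Ord_{S'}$ be arbitrary, and assume that $T_n\to\infty$. Then there are non-negative numbers $\varepsilon_n\to0$ such that
\[
D_{\varepsilon_n}W_n^S\ps W_n^{S'},\qquad n\ge0.
\]
\end{theorem}

None of these statements requires stability. Inequality (\ref{eq:intro}) is the case $i=j=1$ of Theorem \ref{thm:main}. The same constant $\lambda_0$ compares the $j$-th smallest workloads of the two systems, for every $j\le S'$. From $(q_0-1)S'\le d\le q_0S'-1$ we get
\[
q_0-1+\frac1{q_0}\le\lambda_0\le q_0 .
\]
Thus $\lambda_0>1$ if and only if $S\ge2S'$. For $S=2S'$,
\[
\lambda_0=\frac{3S'-1}{2S'-1},
\]
which takes the values $2,\frac53,\frac85,\dots$ and decreases to $\frac32$. When $S'$ divides $S$, Theorems \ref{thm:main} and \ref{thm:sharp} settle the comparison for all pairs of ranks.

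\subsection{Counter examples}
\label{subsec:counter}
The following examples rule out three natural strengthenings. We use simultaneous arrivals to keep them short.

\subsubsection{Twice as many servers need not halve the wait}
Take $S=4$, $S'=2$ and $\mathbf s=(3,1,1,1,2,2,2)$. Then $L^4(\mathbf s)=(3,3,3,3)$ and $L^2(\mathbf s)=(5,7)$. An eighth customer waits $3$ in the large system and $5$ in the small one, so the ratio is exactly $\lambda_0=5/3$.

\subsubsection{Non-admissible ranks}
\label{subsubsec:ranks}
Take $S=6$, $S'=4$ and $(i,j)=(1,3)$, so that $q_{-2}=2>q_0$ and $\lambda_{-2}=7/5$. For $\mathbf s=(3,3,3,3,3,1,1,1)$ we find $L^6(\mathbf s)=(3,3,3,3,3,3)$ and $L^4(\mathbf s)=(4,4,4,6)$. The ratio of the two coordinates is $4/3<7/5$. So the condition $q_{i-j}\le q_0$ cannot be dropped.

\subsubsection{The error in Theorem \ref{thm:arbitrary} may persist}
Take $S=3$ and $S'=2$, with profiles $(0,x,x)$ and $(0,0)$, where $0<x\le1$. Let three customers with service times $x/2$, $1$ and $1-x/2$ arrive together. The second one waits $x/2$ in the large system and does not wait in the small one. One unit of time later the profiles are $(0,x/2,x/2)$ and $(0,0)$, and we can start again with $x/2$ in place of $x$. For the resulting input, infinitely many of the $\varepsilon_n$ must be positive.

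\subsection{About Theorem 2 in \cite{Moy17}}
That theorem asserts that $W_0^S\prec W_0^{S'}$ implies $W_n^S\prec W_n^{S'}$ for all $n$. It consists of (\ref{eq:main2}) and the case $i-j=d$ of (\ref{eq:main1}). We make two remarks.

\medskip

(1) The new part of Theorem \ref{thm:main} is the second term of (\ref{eq:main1}). For $S'=1$, the constant $\lambda_0=S$ is an immediate consequence of (\ref{eq:main2}). For $S'\ge2$, the relation ``$\prec$'' yields no gain in waiting time, since $(1,\dots,1)\prec(1,\dots,1,d+1)$.

\medskip

(2) The proof in \cite{Moy17} uses a variant of the Schur-convex ordering. Ours reduces the problem to simultaneous arrivals, and recovers the known inequalities on the way. The constant $1$ in (\ref{eq:main2}) is optimal, because $|L^S(\mathbf s)|=|L^{S'}(\mathbf s)|$.

\section{Proofs}
\label{sec:proof}

\subsection{Proof of Theorem \ref{thm:main}}
The main step is the case of simultaneous arrivals, Proposition \ref{pro:list} below. As is usual for list schedules since \cite{Gra69}, it rests on a count of the total work. The difficulty is that the small system can store work on its most loaded servers, where it does not delay the next customer. We bound this stored work in terms of the largest difference of waiting times seen so far, and we show that a fixed fraction of this difference is never lost.

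We start with a shifted form of the classical monotonicity of (\ref{eq:A}).

\begin{lemma}
\label{lemma:shift}
Let $u\in\Ord_S$, $v\in\Ord_{S'}$, $\delta\in\R$ and $e\in\ii0d$. Each of the properties
\begin{itemize}
\item[(i)] $u(\ell+e)+\delta\le v(\ell)$ for all $\ell\in\ii1{S'}$,
\item[(ii)] $v(\ell)\le u(\ell+d)+\delta$ for all $\ell\in\ii1{S'}$,
\end{itemize}
is preserved when $(u,v)$ is replaced by $(A_su,A_sv)$, for any $s\ge0$.
\end{lemma}

\begin{proof}
We compare the three terms of (\ref{eq:A}) one by one. Under (i) we have $u(1)+\delta\le u(1+e)+\delta\le v(1)$. We also have $u(\ell+e+1)+\delta\le v(\ell+1)$, the right-hand side being infinite for $\ell=S'$. Hence $(A_su)(\ell+e)+\delta\le(A_sv)(\ell)$.

Property (ii) needs an additional hypothesis, namely $v(1)\le u(1)+\delta$, and we claim and use (ii) \emph{only under this hypothesis}. We then have $v(1)+s\le u(1)+s+\delta$. Also $v(\ell+1)\le u(\ell+d+1)+\delta$, both sides being infinite for $\ell=S'$. Hence $(A_sv)(\ell)\le(A_su)(\ell+d)+\delta$.
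\end{proof}

The next lemma expresses a pigeonhole effect: jobs that run side by side in the large system have to share servers in the small one.

\begin{lemma}
\label{lemma:pigeon}
Let $u=L^S(\mathbf s)$ and $v=L^{S'}(\mathbf s)$ for some list $\mathbf s$. Then for all $e\in\ii0d$ and $\ell\in\ii1{S'}$,
\begin{equation}
\label{eq:pigeon}
q_e\bigl(u(\ell+e)-u(1)\bigr)\le v(\ell)-u(1).
\end{equation}
\end{lemma}

\begin{proof}
We prove all these inequalities together, by induction on the length of the list. They hold for the empty list. Assume that they hold for $(u,v)$, and let $\tilde u=A_su$ and $\tilde v=A_sv$. Fix $e$ and $\ell$, and put
\[
b=u(1),\qquad c=(b+s)\wedge u(\ell+e+1),\qquad f(x)=b+q_e(x-b).
\]
The function $f$ is increasing, and $\tilde u(\ell+e)=u(\ell+e)\vee c$. The induction hypothesis gives
\begin{equation}
\label{eq:pigeon1}
f\bigl(u(\ell+e)\bigr)\le v(\ell)\qquad\text{and}\qquad f(c)\le v(\ell+1),
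\end{equation}
where the second inequality is trivial for $\ell=S'$. We claim that also
\begin{equation}
\label{eq:pigeon2}
f(c)\le v(1)+s.
\end{equation}
As $c-b\le s$, it is enough to check that $(q_e-1)(c-b)\le v(1)-b$. If $q_e=1$, this says that $u(1)\le v(1)$, which is (\ref{eq:pigeon}) with $(0,1)$ in place of $(e,\ell)$. If $q_e\ge2$, then $e+S'\le d$ and $q_{e+S'}=q_e-1$. Moreover $c\le u(1+e+S')$, because $\ell\le S'$. So the required inequality follows from (\ref{eq:pigeon}) with $(e+S',1)$ in place of $(e,\ell)$.

By (\ref{eq:A}), (\ref{eq:pigeon1}) and (\ref{eq:pigeon2}), we have $f(\tilde u(\ell+e))\le\tilde v(\ell)$. Since $\tilde u(1)\ge b$ and $q_e\ge1$,
\[
q_e\,\tilde u(\ell+e)-(q_e-1)\,\tilde u(1)\le f\bigl(\tilde u(\ell+e)\bigr)\le\tilde v(\ell).
\]
This is (\ref{eq:pigeon}) for $(\tilde u,\tilde v)$.
\end{proof}

\begin{lemma}
\label{lemma:gap}
Given a list $(s_1,\dots,s_N)$, let $u_n=L^S(s_1,\dots,s_n)$ and $v_n=L^{S'}(s_1,\dots,s_n)$ for $n\in\ii0N$, and let
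\[
G=\max_{0\le n\le N}\bigl(v_n(1)-u_n(1)\bigr)\ge0.
\]
Then for all $e\in\ii0d$ and $\ell\in\ii1{S'}$,
\begin{align}
v_N(\ell)-u_N(\ell+e)&\ge\frac{q_e-1}{q_e}\,G;\label{eq:gaplow}\\
v_N(\ell)-u_N(\ell+d)&\le G.\label{eq:gapup}
\end{align}
\end{lemma}

\begin{proof}
Let $m$ attain the maximum defining $G$. Rearranging (\ref{eq:pigeon}), we get for all $\ell$
\[
q_e\bigl(v_m(\ell)-u_m(\ell+e)\bigr)\ge(q_e-1)\bigl(v_m(\ell)-u_m(1)\bigr)\ge(q_e-1)G.
\]
So $(u_m,v_m)$ has property (i) of Lemma \ref{lemma:shift} with $\delta=(q_e-1)G/q_e$. The pair $(u_N,v_N)$ inherits it, which proves (\ref{eq:gaplow}).

Next, $(u_0,v_0)$ has property (ii) with $\delta=G$. The additional hypothesis $v_n(1)\le u_n(1)+G$ holds at every step, by the definition of $G$. Thus (ii) passes from each $n$ to $n+1$, which proves (\ref{eq:gapup}).
\end{proof}

\begin{proposition}
\label{pro:list}
For every finite list $\mathbf s$ we have $L^S(\mathbf s)\ps L^{S'}(\mathbf s)$.
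\end{proposition}

\begin{proof}
Let $u=L^S(\mathbf s)$ and $v=L^{S'}(\mathbf s)$, so that $|u|=|v|$, and let $G$ be as in Lemma \ref{lemma:gap}. Fix an admissible pair $(i,j)$ and put
\[
q=q_{i-j},\qquad e=(i-j)^+\in\ii0d,\qquad\Delta=v(j)-u(i).
\]
Then $q_e=q$. This is clear if $i\ge j$; if $i<j$, then $q_{i-j}\ge q_0$, and admissibility forces equality. Since $u(i)\le u(j+e)$, inequalities (\ref{eq:pigeon}) and (\ref{eq:gaplow}) with $\ell=j$ give
\begin{equation}
\label{eq:twobounds}
(q-1)\bigl(u(i)-u(1)\bigr)\le\Delta\qquad\text{and}\qquad(q-1)\,G\le q\,\Delta.
\end{equation}

We now estimate the work held by the $j+d$ least loaded servers of the large system. By $|u|=|v|$ and (\ref{eq:gapup}),
\[
\sum_{k=1}^{j+d}u(k)=\sum_{\ell=1}^{j}v(\ell)+\sum_{\ell=j+1}^{S'}\bigl(v(\ell)-u(\ell+d)\bigr)\le j\,v(j)+(S'-j)\,G.
\]
On the other hand, as $i\le j+d$,
\[
\sum_{k=1}^{j+d}u(k)\ge(j+d)\,u(i)-(i-1)\bigl(u(i)-u(1)\bigr).
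\]
Therefore
\[
d\,u(i)\le j\,\Delta+(S'-j)\,G+(i-1)\bigl(u(i)-u(1)\bigr).
\]
Multiplying by $q-1$ and using (\ref{eq:twobounds}), we obtain
\[
(q-1)\,d\,u(i)\le\bigl((q-1)j+q(S'-j)+i-1\bigr)\Delta=(qS'+i-j-1)\,\Delta.
\]
By (\ref{eq:lambda}), this says that $\lambda_{i-j}\,u(i)\le v(j)$.
\end{proof}

To return to general arrival times, let
\[
r_k^p(t)=\sigma_k\wedge\left[B_k^p+\sigma_k-t\right]^+
\]
be the part of the service of customer $k$ that is still to be done at time $t$, in the system of $p$ servers.

\begin{lemma}
\label{lemma:restart}
For all $p\ge1$, $n\ge0$ and $t\ge T_n$,
\begin{equation}
\label{eq:restart}
D_{t-T_n}W_n^p=A_{r^p_{n-1}(t)}\cdots A_{r^p_0(t)}\,D_tW_0^p.
\end{equation}
\end{lemma}

\begin{proof}
For $u\in\Ord_p$ and $s,x\ge0$ we have $D_xA_su=A_rD_xu$, where
\[
r=[u(1)+s-x]^+-[u(1)-x]^+=s\wedge[u(1)+s-x]^+.
\]
Indeed, both sides are obtained by sorting $[u(1)+s-x]^+$ together with the numbers $[u(i)-x]^+$, $i\in\ii2p$. Now (\ref{eq:restart}) is trivial for $n=0$. For $t\ge T_{n+1}$, the above identity and (\ref{eq:KW}) give
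\[
D_{t-T_{n+1}}W_{n+1}^p=D_{t-T_n}A_{\sigma_n}W_n^p=A_{r_n^p(t)}D_{t-T_n}W_n^p,
\]
and we conclude by induction.
\end{proof}

\begin{proposition}
\label{pro:transfer}
Let the initial profiles be arbitrary. Let $n\ge0$, $x\ge R_n$ and $y\ge0$ satisfy
\[
r_k^S(T_n+x)\le r_k^{S'}(T_n+y)\quad\text{for all }k<n.
\]
Then $D_xW_n^S\ps D_yW_n^{S'}$.
\end{proposition}

\begin{proof}
Let $\mathbf r=\bigl(r_0^S(T_n+x),\dots,r_{n-1}^S(T_n+x)\bigr)$. Since $x\ge R_n$, we have $D_{T_n+x}W_0^S=\mathbf 0$. So $D_xW_n^S=L^S(\mathbf r)$ by (\ref{eq:restart}). For the small system, (\ref{eq:restart}) and the monotonicity of $A_su$ in $s$ and $u$ give $D_yW_n^{S'}\ge L^{S'}(\mathbf r)$. The relation $u\ps v$ remains true when $v$ is increased, so Proposition \ref{pro:list} finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Property (i) of Lemma \ref{lemma:shift}, with $e=d$ and $\delta=0$, holds for the initial profiles. It is preserved by the maps $A_s$, and clearly also by the maps $D_t$. Hence for all $n$,
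\begin{equation}
\label{eq:weak}
W_n^S(i)\le W_n^{S'}(j)\quad\text{whenever }i-j\le d.
\end{equation}
In particular $B_k^S\le B_k^{S'}$, so that $r_k^S(t)\le r_k^{S'}(t)$ for all $k$ and $t$. Proposition \ref{pro:transfer} with $x=y=R_n$ yields, for every admissible pair,
\[
\lambda_{i-j}\left[W_n^S(i)-R_n\right]^+\le\bigl[W_n^{S'}(j)-R_n\bigr]^+.
\]
If $W_n^S(i)>R_n$, both sides are positive and this is (\ref{eq:main1}). Otherwise (\ref{eq:main1}) reduces to (\ref{eq:weak}).

By (\ref{eq:restart}), $|W_n^p|=|D_{T_n}W_0^p|+\sum_{k<n}r_k^p(T_n)$. So (\ref{eq:main2}) follows once we know that $u\prec v$ implies $|D_tu|\le|D_tv|$. If $t\ge u(d+1)$, the first $d$ coordinates of $D_tu$ vanish, and the others are at most the corresponding coordinates of $D_tv$. If $t<u(d+1)$, then $t<v(1)$, and $|D_tu|\le|u|-S't\le|v|-S't=|D_tv|$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:sharp}}
With simultaneous arrivals, the constants are attained.

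\begin{proposition}
\label{pro:extremal}
For every admissible pair $(i,j)$ there is a list $\mathbf s$ of positive integers such that
\[
L^{S'}(\mathbf s)(j)=\lambda_{i-j}\,L^S(\mathbf s)(i)>0.
\]
\end{proposition}

\begin{proof}
Put $q=q_{i-j}$, $a=qS'+i-j-1$ and $b=a-d$. By (\ref{eq:denominator}) we have $0\le b<a$ and $S-a=S'-b\ge1$. The list is made of three consecutive runs.
\begin{enumerate}
\item First come $S-a$ entries equal to $a$. In both systems they go to distinct servers. This leaves $a$ empty servers in the large system and $b$ in the small one.
\item Then come $ab$ entries equal to $1$. In the large system they raise the $a$ empty servers to level $b$. In the small system they raise the $b$ empty servers to level $a$, so that all its servers are now at level $a$.
\item Last come $qS'-j$ entries equal to $d$.
\end{enumerate}
We have $qS'-j=a-(i-1)$. So in the large system each entry of the last run raises one server from $b$ to $a$, and exactly $i-1$ servers stay at level $b$. Thus $L^S(\mathbf s)(i)=a$. We also have $qS'-j=(q-1)S'+(S'-j)$. So in the small system $j$ servers receive $q-1$ entries of the last run, and the others receive $q$. Thus $L^{S'}(\mathbf s)(j)=a+(q-1)d=\lambda_{i-j}\,a$.
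\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
If $(i,j)$ is admissible, take the list of Proposition \ref{pro:extremal}. If $i-j>d$, take $S'-j$ entries equal to $1$, so that $L^S(\mathbf s)(i)=1$ and $L^{S'}(\mathbf s)(j)=0$. In both cases $\lambda L^S(\mathbf s)(i)>L^{S'}(\mathbf s)(j)$. Use the $N$ entries of $\mathbf s$ as the first service times, and let all inter-arrival times equal $\eta>0$. By continuity $W_N^p\to L^p(\mathbf s)$ as $\eta\to0$, so the strict inequality holds at $n=N$ for small $\eta$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:arbitrary}}
Call customer $k$ \emph{late} if $B_k^{S'}<B_k^S$. We first bound the time during which the large system is behind.

\begin{lemma}
\label{lemma:late}
For any input and any initial profiles, the set
\[
E=\bigcup_{k\text{ late}}\bigl[B_k^{S'},B_k^S\bigr)
\]
has Lebesgue measure at most $|W_0^S|/d$.
\end{lemma}

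\begin{proof}
Fix $n$, consider only the customers $k<n$, and let $E_n$ be the corresponding union. For $t\ge0$, let $\alpha(t)$ be the number of late customers in service in the small system at time $t$. Let $\beta(t)$ be the number of servers of the large system that are working, at time $t$, on their initial workload or on a late customer. A late customer $k$ contributes $\sigma_k$ to the integrals of both functions, so
\begin{equation}
\label{eq:balance}
\int_0^\infty\bigl(\beta(t)-\alpha(t)\bigr)\,\mathrm dt=|W_0^S|.
\end{equation}

Let $t\notin E_n$. A customer $k$ counted in $\alpha(t)$ satisfies $B_k^{S'}\le t<B_k^{S'}+\sigma_k<B_k^S+\sigma_k$. As $t\notin E_n$, we also have $t\ge B_k^S$. This customer is therefore in service in the large system too, and $\beta(t)\ge\alpha(t)$.

Now let $t\in[B_k^{S'},B_k^S)$ for some late $k<n$. Then $T_k\le t<T_k+W_k^S(1)$, so at time $t$ all servers of the large system are busy with initial work or with customers preceding $k$. Hence $S-\beta(t)$ of them are serving customers $l<k$ who are not late. For such a customer,
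\[
B_l^{S'}\le B_k^{S'}\le t<B_l^S+\sigma_l\le B_l^{S'}+\sigma_l,
\]
so $l$ is in service in the small system as well. Counting the busy servers of the small system gives $\alpha(t)+S-\beta(t)\le S'$, that is, $\beta(t)-\alpha(t)\ge d$.

By (\ref{eq:balance}), the measure of $E_n$ is at most $|W_0^S|/d$. It remains to let $n\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:arbitrary}]
Put $\delta_k=[B_k^S-B_k^{S'}]^+$. This number is at most the measure of $E\cap[T_k,\infty)$. Since $T_k\to\infty$, Lemma \ref{lemma:late} gives $\delta_k\to0$. Define
\[
\varepsilon_n=R_n\vee\max\left\{\delta_k:\ k<n,\ B_k^S+\sigma_k>T_n\right\},
\]
with $\max\emptyset=0$. For large $n$ we have $R_n=0$, and each fixed $k$ enters the maximum for only finitely many $n$. Hence $\varepsilon_n\to0$.

Let $k<n$. If $B_k^S+\sigma_k\le T_n$, then $r_k^S(T_n+\varepsilon_n)=0$. Otherwise $B_k^S-\varepsilon_n\le B_k^{S'}$. In both cases $r_k^S(T_n+\varepsilon_n)\le r_k^{S'}(T_n)$, and we apply Proposition \ref{pro:transfer} with $x=\varepsilon_n$ and $y=0$.
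\end{proof}

\section{At equilibrium}
\label{sec:steady}

\subsection*{Palm representation of the system}
We use the ergodic framework of \cite{BacBre02}. Let $\theta$ be an invertible, measure-preserving and ergodic transformation of a probability space $(\Omega,\mathcal F,\mathbf P)$. Let $\sigma\ge0$ and $\tau>0$ be integrable random variables, and take as input $(\sigma_n,\tau_n)=(\sigma,\tau)\circ\theta^n$. A \emph{stationary profile} for $p$ servers is an $\Ord_p$-valued (hence finite) random variable $V$ such that
\begin{equation}
\label{eq:stat}
V\circ\theta=D_\tau A_\sigma V,\qquad\mathbf P\text{-a.s.}
\end{equation}
If $\esp\sigma<p\,\esp\tau$, there is a stationary profile $W_\infty^p$ that is minimal for ``$\le$'', and it is a function of the past input $\{(\sigma_n,\tau_n);\,n<0\}$; see \cite{Loynes62,Neu83} and \cite[Chapter 2]{BacBre02}.

\subsection*{Join the Shortest Workload systems}
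Theorem 3 of \cite{Moy17} states that $W_\infty^S\prec W_\infty^{S'}$ a.s.\ when $\esp\sigma<S'\esp\tau$. We can replace ``$\prec$'' by ``$\ps$'', and the minimal profiles by arbitrary ones.

\begin{theorem}
\label{thm:steady}
Let $V^S$ and $V^{S'}$ be any stationary profiles for $S$ and $S'$ servers. Then $V^S\ps V^{S'}$, $\mathbf P$-a.s. In particular, for all $x\ge0$ and $\gamma>0$, the stationary waiting times satisfy
\[
\mathbf P\bigl[V^S(1)>x\bigr]\le\mathbf P\bigl[V^{S'}(1)>\lambda_0x\bigr],
\qquad
\mathbf E\bigl[V^S(1)^\gamma\bigr]\le\lambda_0^{-\gamma}\,\mathbf E\bigl[V^{S'}(1)^\gamma\bigr].
\]
\end{theorem}

\begin{proof}
Start the two systems from $V^S$ and $V^{S'}$. By (\ref{eq:stat}), their profiles at rank $n$ are a.s.\ $V^S\circ\theta^n$ and $V^{S'}\circ\theta^n$. By the ergodic theorem, $T_n\to\infty$ a.s. For an admissible pair, let
\[
X=\bigl[\lambda_{i-j}V^S(i)-V^{S'}(j)\bigr]^++\bigl[|V^S|-|V^{S'}|\bigr]^+.
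\]
Theorem \ref{thm:arbitrary} gives $X\circ\theta^n\le(\lambda_{i-j}+S)\,\varepsilon_n\to0$ a.s. Since $X\circ\theta^n$ has the law of $X$ for every $n$, we get $X=0$ a.s.
\end{proof}

The constants remain optimal in steady state. For the almost sure inequalities, this is already so for $M/M$ inputs, at any load for which the small system is stable.

\begin{proposition}
\label{pro:steadysharp}
Let $(i,j)$ be admissible and let $\lambda>\lambda_{i-j}$.
\begin{itemize}
\item[(i)] Suppose that the pairs $(\sigma_n,\tau_n)$ are i.i.d., that their law has support $(\R_+)^2$, and that $\esp\sigma<S'\esp\tau$. Then $\lambda W_\infty^S(i)>W_\infty^{S'}(j)$ with positive probability.
\item[(ii)] There is a stationary ergodic input with $\esp\sigma<S'\esp\tau$ for which $\lambda\,\mathbf E[W_\infty^S(i)]>\mathbf E[W_\infty^{S'}(j)]$.
\end{itemize}
\end{proposition}

\begin{proof}
Let $\mathbf s=(s_1,\dots,s_N)$ be the list of Proposition \ref{pro:extremal}, and let $h=\lambda L^S(\mathbf s)(i)-L^{S'}(\mathbf s)(j)>0$.

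(i) Choose $M$ such that, with positive probability, all coordinates of $W_\infty^S$ and $W_\infty^{S'}$ are at most $M$. For $\eta>0$, this event is independent of
\[
\bigl\{\sigma_0<1,\ \tau_0>M+1\bigr\}\cap\bigl\{|\sigma_k-s_k|<\eta\text{ and }\tau_k<\eta\text{ for all }k\in\ii1N\bigr\},
\]
which has positive probability too. On the intersection, customer $1$ finds both systems empty. If $\eta$ is small enough, continuity then gives $(\lambda W_\infty^S(i)-W_\infty^{S'}(j))\circ\theta^{N+1}>h/2$ there. The claim follows by stationarity.

(ii) Take a periodic input of period $N+K$, with a uniformly distributed phase. Within a period, the service times are $s_1,\dots,s_N$ followed by $K$ zeros. The inter-arrival times equal $\eta$, except the last one, which equals $1+s_1+\dots+s_N$. This input is stationary and ergodic, and $\esp\sigma<\esp\tau$. A system that is empty at the start of a period is empty at the start of the next, so both minimal profiles vanish at these instants. Hence, as $\eta\to0$,
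\[
(N+K)\,\mathbf E\bigl[\lambda W_\infty^S(i)-W_\infty^{S'}(j)\bigr]\longrightarrow c+Kh,
\]
where $c$, the contribution of the first $N$ customers, does not depend on $K$. It suffices to take $K$ large and then $\eta$ small.
\end{proof}

\begin{remark}
The large system may have many stationary profiles even if the small one is stable. Take $S=3$, $S'=2$ and the periodic input that repeats the pairs $(3,1)$, $(3,1)$, $(10,8)$. Then $\esp\sigma=1.6\,\esp\tau$. For every $x\in[0,1]$, the large system has the cycle of profiles
\[
(0,0,2+x)\to(0,1+x,2)\to(x,1,2)\to(0,0,2+x).
\]
Theorem \ref{thm:steady} covers all these regimes, whereas the minimal one is $x=0$.
\end{remark}

\section{Toward sharp constants for other allocation policies}
\label{sec:other}

Under the semi-cyclic policy SCS($k$) of \cite{SW03}, a customer joins the least loaded of those servers that received none of the $k$ preceding customers. The integer $k$ is called the turn-over, and JSW is the case $k=0$. Theorem 1 of \cite{Moy17} orders the waiting times of two such systems when $k\le S'-2$. For a positive turn-over, no gain can be added to that ordering, however large $S$ is.

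\begin{proposition}
Let $1\le k\le S'-1$ and $\lambda>1$, and let two SCS($k$) systems with $S$ and $S'$ servers start empty. There is an input with positive service and inter-arrival times for which the waiting times $w^S$ and $w^{S'}$ of some customer satisfy $\lambda w^S>w^{S'}$.
\end{proposition}

\begin{proof}
The state of such a system consists of the sorted workloads of the available servers, and the workloads of the other servers in their order of last use. It is updated by sums, positive parts and sorting, so the waiting times are continuous in the input. It is therefore enough to obtain $w^S=w^{S'}=1$ with simultaneous arrivals and non-negative service times.

Let $p\in\{S,S'\}$. Call a \emph{block} one customer of service time $1$ followed by $k$ customers of service time $0$, and send $S-k$ blocks. The server chosen by customer $n$ is unavailable to the next $k$ customers and is available to customer $n+k+1$. As $p\ge k+1$, all customers of the first block join empty servers. By induction, so does every later customer of service time $0$, because the server chosen $k+1$ arrivals earlier is available and still empty. Thus the $k$ unavailable servers are empty at the end of each block. The first customer of a block joins an empty server whenever one is available. So after the $S-k\ge p-k$ blocks, exactly $k$ servers are empty, and the others have workload at least $1$.

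Now send $k+2$ customers of service time $1$, numbered from $1$ to $k+2$. By the same argument, customers $2,\dots,k+1$ join the $k$ empty servers, after which all workloads are at least $1$. The next arrival, customer $k+3$, finds the server of customer $2$ available, with workload exactly $1$. This customer therefore waits exactly $1$, for both values of $p$.
\end{proof}

Among semi-cyclic policies, a guaranteed proportional gain is thus specific to JSW. For JSW itself, we have not determined the best constants for the pairs of ranks with $q_{i-j}>q_0$. These occur only when $i<j$ and $S'$ does not divide $S$, and the example in \ref{subsubsec:ranks} shows that (\ref{eq:lambda}) does not always give the answer for them.

\begin{thebibliography}{99}

\bibitem{AES00} Y. Azar, L. Epstein and R. van Stee, \emph{Resource augmentation in load balancing}, J. Scheduling \textbf{3} (2000), 249--258.

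\bibitem{BacBre02} F. Baccelli and P. Br\'emaud, \emph{Elements of Queueing Theory}, 2nd ed., Springer, 2003.

\bibitem{Brandt85} A. Brandt, \emph{On stationary waiting times and limiting behaviour of queues with many servers I: the general $G/G/m/\infty$ case}, Elektron. Informationsverarb. Kybernet. \textbf{21} (1985), 47--64.

\bibitem{Con16} S. B. Connor, \emph{Omnithermal perfect simulation for multi-server queues}, arXiv:1610.06012.

\bibitem{Gra69} R. L. Graham, \emph{Bounds on multiprocessing timing anomalies}, SIAM J. Appl. Math. \textbf{17} (1969), 416--429.

\bibitem{KW55} J. Kiefer and J. Wolfowitz, \emph{On the theory of queues with many servers}, Trans. Amer. Math. Soc. \textbf{78} (1955), 1--18.

\bibitem{Loynes62} R. M. Loynes, \emph{The stability of a queue with non-independent inter-arrival and service times}, Proc. Cambridge Philos. Soc. \textbf{58} (1962), 497--520.

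\bibitem{Moy17} P. Moyal, \emph{A pathwise comparison of parallel queues}, arXiv:1301.6364.

\bibitem{Neu83} J. Neveu, \emph{Construction de files d'attente stationnaires}, Lecture Notes in Control and Information Sciences \textbf{60}, Springer, 1984, 31--41.

\bibitem{RS13} K. Rustogi and V. A. Strusevich, \emph{Parallel machine scheduling: impact of adding extra machines}, Oper. Res. \textbf{61} (2013), 1243--1257.

\bibitem{SW03} A. Scheller-Wolf, \emph{Necessary and sufficient conditions for delay moments in FIFO multiserver queues with an application comparing $s$ slow servers with one fast one}, Oper. Res. \textbf{51} (2003), 748--758.

\bibitem{Web80} R. R. Weber, \emph{On the marginal benefit of adding servers to $G/GI/m$ queues}, Management Sci. \textbf{26} (1980), 946--951.

\end{thebibliography}

\end{document}
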